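\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\Test}{\mathrm{Test}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Optimal accuracy of observers for triangular systems with degenerate couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider globally Lipschitz triangular systems whose couplings are monotone with prescribed convex moduli, which may be arbitrarily degenerate. The output is corrupted by bounded noise and the last equation by a bounded disturbance. For every state component we determine, up to factors depending only on the dimension, the smallest asymptotic worst-case error that can be guaranteed by causal estimation for all systems of this class. It is attained by an explicit finite dimensional hybrid observer, which also reports guaranteed bounds on its own error. The corrections of the observer use the Lipschitz constant and bounds on the noise, the disturbance and the initial state, but not the moduli.
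\end{abstract}

\maketitle

\section{INTRODUCTION}

We determine how accurately the state can be estimated for single output systems of the form
\begin{subequations}\label{sys}
\begin{align}
\dot x_i&=f_i(t,x_1,\dots,x_{i+1}),\quad i=1,\dots,n-1,\nonumber\\
\dot x_n&=f_n(t,x_1,\dots,x_n)+w,\\
y&=x_1+\nu,
\end{align}
\end{subequations}
where $n\ge2$, $w$ is a disturbance, $\nu$ is measurement noise and each $f_i$, $i<n$, is monotone in $x_{i+1}$. We refer to this dependence as the $i$-th \textit{coupling}.

If $\partial f_i/\partial x_{i+1}$ stays away from zero, high-gain observers are available, with a gain that depends on the lower bound \cite{GK}. Couplings such as $x_{i+1}^3$ have no such bound, and the linearization may then be unobservable. Homogeneous observers were used for the output feedback of such systems in \cite{QL}. Boskos and Tsinias constructed Luenberger-type and switching observers, first for odd powers \cite{BT13} and then for arbitrary strictly monotone couplings \cite{BT14}; see also \cite{TBT,TK}. In \cite{BT14} the output is exact, and the time-varying gain is built from the reciprocals of lower bounds on the couplings. This raises two questions. How much accuracy does the degeneracy cost when the output is noisy? And must the observer know how degenerate the couplings are?

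For a chain of integrators with $|w|\le1$ and $|\nu|\le\eps$, the best error in $x_k$ has the order $\eps^{(n-k+1)/n}$ of Kolmogorov's inequality \cite{Ko}. Levant's differentiators attain this order \cite{Le}, and for $n=2$ the best constant is attained in \cite{SH}. Noise bounds for triangular systems with the couplings $x_{i+1}$ and non-Lipschitz lower terms are given in \cite{BPA}. Local minimax laws for reconstruction from finitely many samples are studied in \cite{Ba}. In general, any trajectory consistent with the data is an optimal estimate up to a factor of two \cite{MV}, but this principle gives neither the size of the error nor a finite dimensional observer. We know of no earlier sharp bound for causal estimation in \eqref{sys} with degenerate couplings.

We use the following assumptions, where $|\cdot|$ is the maximum norm. Decreasing couplings are reduced to increasing ones by changing the signs of coordinates.

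\textbf{H1.} Each $f_i$ is continuous, $|f_i(t,x)-f_i(t,x')|\le L|x-x'|$ for all $t,x,x'$, and for $i<n$ the function $f_i$ is nondecreasing in $x_{i+1}$.

\textbf{H2.} For $i<n$, $r>0$ and all $t,x_1,\dots,x_i,s$,
\[
f_i(t,x_1,\dots,x_i,s+r)-f_i(t,x_1,\dots,x_i,s)\ge\omega_i(r),
\]
where $\omega_i$ is a \textit{modulus}: a convex function on $[0,\infty)$ with $\omega_i(0)=0$ and $0<\omega_i(r)\le Lr$ for $r>0$.

A modulus may vanish to infinite order at zero. On bounded sets of times and states, every system of \cite{BT14} satisfies H1 and H2 after a standard modification (Remark 3.1).

The rest of this section contains the definitions and the main result, Theorem 1.1. In Section 2 we construct and analyze an observer for the last state component. In Section 3 we prove the theorem, apply it to forward complete systems, and compute the exponents for power couplings.

\textit{Notations and definitions:} We write $a^\pm:=\max\{\pm a,0\}$ and $|v|_k:=\max_{j\le k}|v_j|$. Fix $L,\eps,R>0$ and $W\ge0$. The data $(x(0),w,\nu)$ are \textbf{admissible} if $|x(0)|\le R$, $w$ is measurable with $|w|\le W$, and $\nu$ is continuous with $|\nu|\le\eps$. A \textbf{causal estimator} is any rule that assigns an estimate $\hat x(T)$ to the restriction of $y$ to $[0,T]$. It may depend on $f$ and on all the constants.

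Given moduli $\omega_1,\dots,\omega_{n-1}$, define
\begin{equation}\label{Phi}
\Phi_1(\tau,r):=r,\qquad \Phi_{k+1}(\tau,r):=\Phi_k(\tau,\tau\omega_k(r)).
\end{equation}
Roughly, $\Phi_k(\tau,r)$ is the least effect on the output of an error $r$ in $x_k$ that persists for a time $\tau$. Put $\rho_{n+1}:=W/L$ and define $\rho_k,\tau_k>0$ for $k=n,n-1,\dots,1$, in this order, by
\begin{equation}\label{rho}
\Phi_k(\tau_k,\rho_k)=\eps,\qquad \tau_k=\frac1L\min\Big\{1,\frac{\rho_k}{\rho_{k+1}}\Big\},
\end{equation}
with $\tau_n=1/L$ if $W=0$. By monotonicity there is exactly one solution. Since $\Phi_k(\tau,r)\le(L\tau)^{k-1}r$, we have $\rho_k\ge\rho_1=\eps$.

\textit{Theorem 1.1:} There are constants $c,C>0$, depending only on $n$, such that the following hold for all $L,\eps,R>0$ and $W\ge0$.

\noindent (i) For every system \eqref{sys} satisfying H1 and all admissible data, the finite dimensional hybrid observer of Section 3 has finitely many jumps on bounded time intervals, and it produces estimates $\hat x_k$ and bounds $R_k$ with
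\[
|x_k(t)-\hat x_k(t)|\le R_k(t),\qquad t\ge0,\quad k=1,\dots,n.
\]
The observer uses $f$ only to run copies of the model. The rules for its jumps depend only on $n,L,\eps,W,R$.

\noindent (ii) If the system also satisfies H2, with any moduli, then
\[
R_k(t)\le C\rho_k\qquad\text{for } t\ge CL^{-1}\log(2+R/\eps),\quad k=1,\dots,n.
\]

\noindent (iii) For any moduli there is a system \eqref{sys}, satisfying H1 and H2 and depending on the moduli and on $L,\eps,W$, for which every causal estimator obeys
\[
\limsup_{T\to\infty}\ \sup_{\text{admissible data}}|x_k(T)-\hat x_k(T)|\ge c\rho_k,\qquad k=1,\dots,n.\quad\triangleleft
\]

Thus $\rho_k$ is the minimax error of the class, and not knowing the moduli costs only a constant factor. For instance, let $n=3$ and let both couplings be cubic. The optimal errors in $x_2$ and $x_3$ are of order $\eps^{5/18}$ and $\eps^{1/9}$ if $W=0$, and of order $\eps^{7/26}$ and $\eps^{1/13}$ if $W=1$. The exponents for $x_2$ are smaller than the values $1/3$ and $4/13$ suggested by homogeneity. The reason is that a coupling can be weak for a long time and hide an error in $x_3$, and then become strong and pass this error to $x_2$ before the output reacts.

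Optimality is meant over the class, and a particular system may allow better estimates. Unlike Levant's differentiators, our observer needs the noise bound. Our constants are large, and we have not tried to reduce them or the number of jumps.

\section{PRELIMINARY RESULTS}

In this section we consider a system \eqref{sys} of dimension $N$, $2\le N\le n$, that satisfies H1, except that $f_N$ need only be piecewise continuous in $t$. We assume $|w(t)|\le\bar w(t)$, where $\bar w$ is piecewise constant and its current value is known. The observer state $z\in\R^N$ obeys $\dot z=f(t,z)$ between jumps. Let $e:=x-z$. We split $f_j(t,x)-f_j(t,z)$ by changing first the argument $x_{j+1}$ and then the others. This gives, between jumps,
\begin{equation}\label{err}
\dot e_j=d_j+p_j,\quad |p_j|\le L|e|_j,\quad -Le_{j+1}^-\le d_j\le Le_{j+1}^+\ \ (j<N),\quad d_N=w.
\end{equation}
Under H2 we also have $|d_j|\ge\omega_j(|e_{j+1}|)$ for $j<N$.

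The idea is as follows. If we can detect the sign of $e_k$, we can search for $x_k$ by bisection. If the search is pushed in the same direction too many times in a row, its target must have moved. The direction of this motion is the sign of $e_{k+1}$, however weak the coupling is. Reading a run of equal signs as a drift goes back to adaptive delta modulation \cite{Ja}, and the adjustment of the search radius resembles the zooming of \cite{BL}.

Fix the constants
\[
\lambda:=\tfrac45,\qquad J:=15^n,\qquad K:=100J,\qquad B:=K^2,\qquad \theta:=\frac1{1200B}.
\]
Time is divided into \textit{cycles}. A cycle that starts at $t_c$ has a \textit{radius} $S\ge\eps$. Put
\[
\ell(t):=\max\{L,\bar w(t)/S\},\qquad \sigma:=\frac{\eps}{LS}.
\]
The cycle ends when $\int_{t_c}^t\ell=\theta$. Within it we use the following recursive procedures, which return an answer $b=\pm1$. Only waiting takes time.

\textbf{$\Step_1(s)$.} If $s<10\eps$, wait until $|y-z_1|\ge2\eps$. Put $b:=\sgn(y-z_1)$, with $\sgn0:=1$. Add $bs/4$ to $z_1$ and return $b$.

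\textbf{$\Test_{k+1}(r)$.} Run $\Step_k(r),\Step_k(\lambda r),\Step_k(\lambda^2r),\dots$ in succession. As soon as twelve consecutive steps have given the same answer, return it.

\textbf{$\Step_k(s)$, $k\ge2$.} Make the following \textit{attempt} for $i=0,1,2,\dots$. Add the \textit{shift} $(-1)^is/10$ to $z_k$, and run $\Test_k(3s)$ for at most $2^i\sigma$ units of time. If the test does not return in time, stop it, subtract from $z$ the sum of all jumps of this attempt, and pass to the next attempt. If it returns $b$, subtract the shift from $z_k$, add $bs/4$ to $z_k$ and return $b$.

\textbf{Cycle.} Run $\Step_N(S)$. If it returns before the cycle ends, the cycle is \textit{successful}. There are then no further jumps in it, and the next radius is $\max\{0.9S,\eps\}$. Otherwise stop the step at the end of the cycle, subtract from $z$ the sum of its jumps, and take $1.01S$ as the next radius.

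Stopping a call stops all calls nested in it. At most $2N$ calls are active at once, and each stores a fixed number of real variables, so the observer is finite dimensional. We call the jump $bs/4$ the \textit{correction} of the step.

The \textit{displacement} of a call is the sum of the jumps made in it so far. By induction on $k$, the calls $\Step_k(s)$ and $\Test_{k+1}(r)$ move only $z_1,\dots,z_k$, and their displacements are at most $15^ks\le Js$ and $5Jr$, respectively. During a step, $\tilde e$ denotes $e$ plus the displacement of that step. This function has no jumps, and $|\tilde e_k-e_k|\le s/10$ until the correction is made.

\textit{Lemma 2.1:} For any continuous $y$, only finitely many calls and jumps occur on each bounded time interval. $\triangleleft$

\textit{Proof:} The function $\ell\le\max\{L,\bar w/\eps\}$ is locally bounded, so cycles do not accumulate. A step makes finitely many attempts, since a failed attempt lasts at least $\sigma$. By induction on $k$, it remains to exclude a test with infinitely many steps.

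In such a test the times converge and the displacements of the steps are summable, so $y-z_1$ converges. In all late steps, every nested call of $\Step_1$ has scale less than $10\eps$ and returns only when $|y-z_1|\ge2\eps$. All these calls therefore give the same answer. The answer of a step is the answer of a call of $\Step_1$ inside it. Hence twelve consecutive steps agree, and the test returns, a contradiction. $\Box$

The errors $e_1,\dots,e_k$ need not stay small during a search, since a strong coupling can carry them far away. They do stay near a certain cone. In a given cycle put $\kappa(t):=3\int_{t_c}^t\ell\le3\theta$, and for $v\in\R^N$ define
\begin{gather*}
D_j(v):=(v_j-\kappa(t)v_{j+1}^+)^+,\qquad V_0:=0,\\
U_k(v):=\max\{V_{k-1}(v),v_k^-\},\qquad V_k(v):=\max\{U_k(v),D_k(v)\},
\end{gather*}
where $D_k$ and $V_k$ are defined for $k<N$. These functions are $2$-Lipschitz in $v$. Changing $v_k$ by $h$ changes $V_{k-1}$ by at most $\kappa|h|$. Also,
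\begin{equation}\label{two}
V_k(v)\le|v|_k=\max\{U_k(v),U_k(-v)\}.
\end{equation}
For $i\le j$ we have $|v_i|\le V_j(v)+\frac12v_{i+1}^+$. Downward induction on $i$ gives the first of the following inequalities, and the second follows from it:
\begin{equation}\label{cone}
|v|_j\le2V_j(v)+v_{j+1}^+,\qquad |v|_j\le2U_j(v)+v_j^+.
\end{equation}

Each statement below has a \textit{mirror image}, obtained by changing the signs of $e$, $v$, $d$ and the answers. It has the same proof, because we use neither the convention for $\sgn0$ nor the sign of the first shift.

\textit{Lemma 2.2:} On a subinterval of a cycle, let $v$ be absolutely continuous with $\dot v=d+p$ and $|v-e|\le Bs$. Suppose that $U_k(v)\le Bs$ initially and that $d_k\ge g-B\ell s$ for a constant $g\ge0$. Then $U_k(v)$ increases by at most $s/100$ between any two instants $t'\le t$, and
\begin{equation}\label{mono}
v_k(t)\ge\min\{v_k(t')+g(t-t'),\,Bs\}-s/100.
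\end{equation}
If moreover $k<N$, $D_k(v)\le Bs$ initially and $d_{k+1}\ge-B\ell s$, then $D_k(v)$ also increases by at most $s/100$ between any two instants. $\triangleleft$

\textit{Proof:} Put $\Delta:=Bs$ and omit the argument $v$. By \eqref{err} and the hypothesis,
\[
|p_j|\le\ell(|v|_j+\Delta),\qquad d_j^-\le\ell(U_k+\Delta)\quad(j\le k).
\]
Where $v_j<0$, \eqref{cone} gives $|v|_j\le2U_j$. Hence, almost everywhere,
\[
\tfrac{d}{dt}v_j^-\le3\ell(U_k+\Delta)\qquad(j\le k).
\]
Next, $|v|_j\le2V_j+v_{j+1}^+$, and the same bound holds for $|v|_{j+1}$ where $v_{j+1}>0$. Since $\dot\kappa=3\ell$ and $\kappa\le\frac12$, almost everywhere on the set $\{D_j>0\}$ we have
\begin{align*}
\dot D_j&\le\ell(v_{j+1}^++\Delta)+\ell(2V_j+v_{j+1}^++\Delta)-3\ell v_{j+1}^+
+\tfrac12\big[d_{j+1}^-+\ell(2V_j+v_{j+1}^++\Delta)\big]\\
&\le3\ell(V_j+\Delta)+d_{j+1}^-.
\end{align*}
Thus every function in the maximum that defines $U_k$ has derivative at most $4\ell(U_k+\Delta)$. Gronwall's inequality gives $U_k+\Delta\le2\Delta\exp(4\theta)\le3\Delta$. So $U_k$ increases by at most $12\theta\Delta=s/100$.

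Under the additional hypotheses $\dot D_k\le4\ell(V_k+\Delta)$. The same argument then gives $V_k+\Delta\le3\Delta$ and the claim on $D_k$.

Finally, where $v_k\le\Delta$,
\[
\dot v_k\ge g-\ell\Delta-\ell(2U_k+v_k^++\Delta)\ge g-7\ell\Delta.
\]
If $v_k(t)<\Delta$, integrate this from the last instant of $[t',t]$ at which $v_k=\Delta$, or from $t'$ if there is none. This proves \eqref{mono}. $\Box$

We say that a call of $\Step_k(s)$ is \textbf{regular} if $U_k(e)\le s$ when it starts and $d_k\ge-K\ell s$ while it runs. Lemma 2.2 then applies to $v=\tilde e$ and gives
\begin{equation}\label{reg}
U_k(\tilde e)\le1.01s\quad\text{during the call.}
\end{equation}
If $k\ge2$, then $e=\tilde e$ just before each shift. So, by \eqref{two} and \eqref{cone}, whenever the step starts a test we have
\begin{equation}\label{start}
V_{k-1}(e)\le1.1s,\qquad\text{and}\qquad V_{k-1}(-e)\le2.2s\ \text{ if }e_k\le0.
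\end{equation}

The first proposition shows that the answers are reliable. It does not use H2.

\textit{Proposition 2.1:} (a) If a regular call of $\Step_k(s)$ returns $b$, then $b\tilde e_k\ge-s/5$ at some instant of the call, and $U_k(e)\le\lambda s$ after the correction. If moreover $k<N$, $D_k(e)\le s$ at the start and $d_{k+1}\ge-B\ell s$ during the call, then $V_k(e)\le\lambda s$ after the correction.

\noindent (b) Let $\Test_{k+1}(r)$ start with $V_k(e)\le r$. If $e_{k+1}\ge-r$ and $d_{k+1}\ge-K\ell r$ while it runs, then $V_k(e)\le r/8$ when it returns.

\noindent (c) Let $\Test_{k+1}(r)$ start with $V_k(e)\le r$. If $e_{k+1}\ge0$ while it runs, then all its steps are regular and it does not return $-1$. $\triangleleft$

\textit{Proof:} We use induction on $k$.

\noindent\textbf{Proof of (a).} For $k=1$ we have $b(y-z_1)\ge0$ before the correction. If $s\ge10\eps$, then $b\tilde e_1\ge-\eps\ge-s/10$. Otherwise $b\tilde e_1\ge\eps$.

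For $k\ge2$ assume (b) and (c) for $\Test_k$, and consider the last attempt. If $\tilde e_k>s/5$ throughout it, then $e_k>0$, and \eqref{start} and (c) exclude the answer $-1$. If $\tilde e_k<-s/5$ throughout it, then $e_k<0$, and \eqref{start} and the mirror image of (c) exclude the answer $+1$. This proves the first assertion. By \eqref{reg} we have $e_k\ge-1.11s$ during the test, so (b) applies with $r=3s$. It gives $V_{k-1}(e)\le3s/8$ when the test returns. The two remaining jumps of $z_k$ change this by at most $\kappa s$, so $V_{k-1}(e)\le\lambda s$ after the correction.

Now let $k\ge1$. After the correction $e_k=\tilde e_k-bs/4$. If $b=-1$, then $e_k\ge-0.76s$ by \eqref{reg}. If $b=1$, then $\tilde e_k\ge-s/5$ at some instant, and \eqref{mono} gives $e_k\ge-0.46s$. Hence $U_k(e)\le\lambda s$.

Under the additional hypotheses, Lemma 2.2 gives $D_k(\tilde e)\le1.01s$. If $b=1$, the correction yields $D_k(e)\le0.76s$. If $b=-1$, then $D_k(\tilde e)\le\tilde e_k^+\le s/5$ at some instant, and so $D_k(e)\le0.46s$ at the end.

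\noindent\textbf{Proof of (b).} In a step of scale $s\ge r/K$ we have $d_k\ge-Lr\ge-K\ell s$ and $d_{k+1}\ge-B\ell s$. By (a) and induction over the steps, each such step starts with $V_k(e)\le s$ and ends with $V_k(e)\le\lambda s$. If the test returns after one of them, then $V_k(e)\le\lambda^{12}r\le r/8$.

Otherwise, the first step of scale less than $r/K$ starts with $V_k(e)\le r/K$. Let $v$ be $e$ plus the sum of the jumps made from then on, so that $|v-e|\le5Jr/K=r/20$. By Lemma 2.2 with $s=r$, at the return we have
\[
V_k(e)\le V_k(v)+r/10\le r/K+r/100+r/10\le r/8.
\]

\noindent\textbf{Proof of (c).} Here $d_k\ge0$, so by (a) and induction all steps are regular. Suppose that twelve consecutive steps, of scales $s,\lambda s,\dots,\lambda^{11}s$, return $-1$. At the start of the first, $e_k\ge-s$. Each correction raises $e_k$ by a quarter of the scale, while by \eqref{mono} at most a hundredth of the scale is lost during the step. (The minimum in \eqref{mono} is harmless, since $B\lambda^{11}\ge1$.) So at the start of the twelfth step
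\[
e_k\ge-s+0.24s(1+\lambda+\dots+\lambda^{10})=(0.2-1.2\lambda^{11})s>0.09s.
\]
Throughout that step $\tilde e_k>0.08s>\lambda^{11}s/5$. This contradicts (a). $\Box$

\textit{Corollary 2.1:} If $|e|\le S$ at the start of a cycle, then $|e_N|\le2S$ and $|e|\le2JS$ during the cycle, and at its end $|e|$ is at most the next radius. $\triangleleft$

\textit{Proof:} By \eqref{two} and $|d_N|\le\ell S$, the call $\Step_N(S)$ is regular, and it is also regular in the mirror sense. Hence $|\tilde e|\le1.01S$ while it runs. This gives the first two bounds during the call, and the last one if the call is stopped. If the call returns, then $|e|\le0.8S$ by Proposition 2.1(a), and $|e|\le0.81S$ for the rest of the cycle by Lemma 2.2. $\Box$

We now assume H2 and estimate the duration of the calls. Define
\[
\vartheta_k(r):=\inf\{\tau>0:\Phi_k(\tau,r)\ge\eps\}.
\]
This function is nonincreasing. For $k\ge2$ it is positive and finite, with $\Phi_k(\vartheta_k(r),r)=\eps$. For $k=1$ it equals $0$ if $r\ge\eps$ and $\infty$ otherwise.

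Convexity gives $\omega_k(\Lambda r)\ge\Lambda\omega_k(r)$ for $\Lambda\ge1$. By induction in \eqref{Phi} it follows that $\Phi_k(\tau/\Lambda,\Lambda^{k-1}r)\ge\Phi_k(\tau,r)$. Therefore
\begin{equation}\label{scale}
\Lambda\,\vartheta_k(\Lambda^nr)\le\vartheta_k(r),\qquad\Lambda\ge1.
\end{equation}
Since $\Phi_k(\tau,r)\le(L\tau)^{k-1}r$ and $L\sigma=\eps/S\le1$, we also have
\begin{equation}\label{sigma}
\vartheta_k(r)\ge\sigma\qquad\text{for }k\ge2,\ r\le S.
\end{equation}
Below, the duration of a call is the time until it returns or is stopped.

\textit{Proposition 2.2:} Assume H2, and let $|e|\le S$ at the start of the cycle. There are constants $\gamma_k,\gamma_k'\in(0,1]$, depending only on $n$, such that the following hold for the calls of this cycle.

\noindent (a) A regular call of $\Step_k(s)$ lasts at most $\vartheta_k(\gamma_ks)$.

\noindent (b) Let $a\ge s$ and $h\ge0$. If a regular call of $\Step_k(s)$ has $\tilde e_k\ge a$ from $h$ units of time after its start onwards, then it lasts at most $4h+\vartheta_k(\gamma_ka)$.

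\noindent (c) If $\Test_{k+1}(r)$ starts with $V_k(e)\le r$, and $e_{k+1}\ge a>0$ while it runs, then it lasts at most $\vartheta_{k+1}(\gamma'_{k+1}a)$. $\triangleleft$

\textit{Proof:} For $k=1$, (a) and (b) hold with $\gamma_1=1/10$. Indeed, the step does not wait if $s\ge10\eps$, and it stops waiting if $e_1\ge10\eps$. We proceed by induction.

\noindent\textbf{(a) and (b) for $\Step_k$ imply (c) for $\Test_{k+1}$.} All steps are regular by Proposition 2.1(c). Put
\[
g:=\omega_k(a),\qquad \tau:=\vartheta_{k+1}(\gamma_ka/100),\qquad s_*:=g\tau/100.
\]
Then $d_k\ge g$ during the test. By convexity, $\tau\omega_k(\gamma_ka/100)\le\gamma_ks_*$. Hence $\Phi_k(\tau,\gamma_ks_*)\ge\eps$, and so $\vartheta_k(\gamma_ks_*)\le\tau$.

By (a) and \eqref{scale}, a step of scale at least $\lambda^{-j}s_*$ lasts at most $\lambda^{j/n}\tau$. All steps of scale at least $s_*$ together therefore last at most $\tau/(1-\lambda^{1/n})\le5n\tau$.

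Suppose that the first step of scale less than $s_*$ starts at $t_1$. At that instant $U_k(e)\le s_*$. Let $v$ be $e$ plus the sum of the jumps made from then on, so that $|v-e|\le5Js_*$. By \eqref{mono} with $s=s_*$,
\[
v_k(t)\ge-s_*+g\tau-s_*/100\ge98s_*\qquad\text{for }t\ge t_1+\tau.
\]
The corrections of $z_k$ made from $t_1$ on add up to at most $5s_*/4$. So after time $t_1+\tau$ the current step always has $\tilde e_k\ge s_*$. By (b), the step in progress at $t_1+\tau$ is over by $t_1+6\tau$, and every later step lasts at most $\tau$. By Proposition 2.1(a) these later steps can only return $+1$, so there are at most twelve of them.

The test thus lasts at most $(5n+18)\tau$. By \eqref{scale} we may take any $\gamma'_{k+1}\le\gamma_k/(100(5n+18)^n)$. We take it also at most $1/(3J)$.

\noindent\textbf{(c) for $\Test_k$ implies (a) and (b) for $\Step_k$.} Attempt $i$ starts $(2^i-1)\sigma$ units of time after the step does.

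For (a) put $X:=\vartheta_k(\gamma_k's/20)$. Every scale in the cycle is at most $3^nS$, so $X\ge\sigma$ by \eqref{sigma}. Let $i_0$ be the least index with $2^{i_0}\sigma>X$; then $2^{i_0}\sigma\le2X$. Call an attempt \textit{clean} if $|e_k|\ge s/20$ throughout its test. By \eqref{start}, (c) and its mirror image, a clean attempt with $i\ge i_0$ does not run out of time.

If an attempt with shift $+s/10$ is not clean, then $\tilde e_k>s/20$ at some instant. By \eqref{mono}, $\tilde e_k>0$ from then on, so the next attempt, with shift $-s/10$, is clean. Hence the step makes no attempt beyond $i_0+2$, and it lasts at most $2^{i_0+3}\sigma\le16X$.

For (b) we may assume that the step lasts longer than $h$. Then $a\le|e_k|+s/10\le3JS$ by Corollary 2.1, so $X:=\vartheta_k(\gamma_k'a/2)\ge\sigma$. Let $i$ be the least index with $(2^i-1)\sigma\ge h$ and $2^i\sigma>X$. Then $2^i\sigma\le2(h+X)$. In attempt $i$ we have $e_k\ge a/2$, so by \eqref{start} and (c) it does not run out of time. The step lasts at most $4h+4X$.

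By \eqref{scale}, both (a) and (b) hold with $\gamma_k:=\gamma_k'/(20\cdot16^n)$. $\Box$

\section{PROOF OF THEOREM 1.1}

\noindent\textbf{Construction of the observer and proof of (i).} The observer has stages $k=n,n-1,\dots,2$, which run simultaneously. Stage $k$ is the observer of Section 2 with $N=k$, started from $z=0$ with radius $\max\{R,\eps\}$. Its outputs are
\[
\hat x_k:=z_k,\qquad R_k:=2S.
\]
We put $R_{n+1}:=W/L$, and stage $k$ uses $\bar w:=LR_{k+1}$. Stage $n$ uses the model \eqref{sys}. For $k<n$, stage $k$ uses the first $k$ equations, with $\hat x_{k+1}(t)$ substituted for $x_{k+1}$ in $f_k$. Finally, $\hat x_1:=y$ and $R_1:=\eps$. The cascade runs from the last component to the first, in the order opposite to that of \cite{BPA}.

We argue by downward induction on $k$. For stage $n$, $|w|\le\bar w$ by assumption. Suppose that $|x_{k+1}-\hat x_{k+1}|\le R_{k+1}$, with $\hat x_{k+1}$ piecewise continuous and $R_{k+1}$ piecewise constant. Then $(x_1,\dots,x_k)$ solves the model of stage $k$ with the disturbance
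\[
f_k(t,x_1,\dots,x_k,x_{k+1})-f_k(t,x_1,\dots,x_k,\hat x_{k+1}),
\]
which is bounded by $\bar w=LR_{k+1}$. So Section 2 applies to stage $k$. Lemma 2.1 excludes accumulation of jumps, and Corollary 2.1, applied cycle after cycle, gives $|x_k-\hat x_k|\le R_k$. This proves (i).

\medskip
\noindent\textbf{Proof of (ii).} Let $\gamma:=\min_k\gamma_k$ and $\Lambda_0:=\gamma^{-1}(2/\theta)^n$.

\noindent\textbf{Claim 1:} Let $\Lambda\ge\Lambda_0$. Suppose that $R_{k+1}\le\Lambda\rho_{k+1}$ from the start of some cycle of stage $k$ onwards, and let $S_0$ be the radius of that cycle. Then $j$ cycles later
\begin{equation}\label{radius}
S\le\max\{0.9^jS_0,\ 1.01\Lambda\rho_k\}.
\end{equation}

Indeed, consider one of these cycles with $S\ge\Lambda\rho_k$. By \eqref{rho},
\[
\ell\le L\max\{1,\rho_{k+1}/\rho_k\}=1/\tau_k,
\]
so the cycle lasts at least $\theta\tau_k$. By Proposition 2.2(a) and \eqref{scale}, its step lasts at most
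\[
\vartheta_k(\gamma S)\le\vartheta_k\big((2/\theta)^n\rho_k\big)\le\tfrac\theta2\vartheta_k(\rho_k)=\tfrac\theta2\tau_k.
\]
The cycle is therefore successful, and since $\eps\le\rho_k$, the next radius is $0.9S$. If instead $S<\Lambda\rho_k$, the next radius is at most $1.01\Lambda\rho_k$. This proves Claim 1.

Put $\Lambda_1:=\max\{\Lambda_0,R/\eps\}$. The initial radius of stage $k$ is at most $\Lambda_1\rho_k$, and $R_{n+1}=\rho_{n+1}$. By Claim 1 and downward induction,
\[
R_k(t)\le3^{n+1-k}\Lambda_1\rho_k\qquad\text{for all }t\ge0.
\]
We apply Claim 1 again, now with $\Lambda=3^{n-k}\Lambda_0$. Suppose that $R_{k+1}\le3^{n-k}\Lambda_0\rho_{k+1}$ from some time on. Then, after at most $2+10\log(3\Lambda_1/\Lambda_0)$ cycles of stage $k$, we have $R_k\le3^{n+1-k}\Lambda_0\rho_k$ for good. Each cycle lasts at most $\theta/L$. Adding these times over the stages proves (ii).

\medskip
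\noindent\textbf{Proof of (iii).} We use the two-point argument of optimal recovery \cite{MV}: we construct two opposite trajectories that can produce the same output.

Let $k<n$ and $\rho:=L\tau_{k+1}\rho_{k+1}$. Then $\min\{1,\rho/\rho_{k+1}\}/L=\tau_{k+1}$ and
\[
\Phi_k(\tau_{k+1},\rho)\ge\Phi_k(\tau_{k+1},\tau_{k+1}\omega_k(\rho_{k+1}))=\eps.
\]
Hence $\rho_k\le\rho\le\rho_{k+1}$, which gives
\begin{equation}\label{order}
\tau_k\le\tau_{k+1},\qquad\rho_k=L\tau_k\rho_{k+1}\qquad(k<n).
\end{equation}
Define $r_{k,k}:=\rho_k$ and $r_{i,k}:=\tau_k\omega_i(r_{i+1,k})$ for $i<k$. Then $\Phi_i(\tau_k,r_{i,k})=\eps$. By \eqref{rho} and \eqref{order},
\begin{equation}\label{rik}
r_{1,k}=\eps,\qquad r_{i,k}\le\rho_i\qquad(i\le k).
\end{equation}

Choose $\Pi>2/L$ so large that $\rho_n\exp(-\Pi/(4\tau_n))\le\min_ir_{i,n}$. Let $\chi_i:\R\to[0,1]$ be continuous and $\Pi$-periodic, equal to $1$ on $[-\tau_i/2,0]$ and equal to $0$ outside $[-\tau_i,\tau_i]+\Pi\mathbb Z$. Put $g_i(s):=\frac12\sgn(s)\,\omega_i(2|s|)$ and consider
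\begin{equation}\label{extremal}
\dot x_i=(1-\chi_i(t))g_i(x_{i+1})+\chi_i(t)Lx_{i+1}\quad(i<n),\qquad\dot x_n=Lx_n+w.
\end{equation}
The slope of $g_i$ is even, nondecreasing in $|s|$ and at most $L$. So the increment of $g_i$ over an interval of length $r$ is at least $2g_i(r/2)=\omega_i(r)$. Thus \eqref{extremal} satisfies H1 and H2.

Let $T$ be a positive multiple of $\Pi$ and let $\beta:=(2n+1)^{-n}$. On $[0,T]$ take the solution with
\[
x_n(t)=\beta\rho_n\exp((t-T)/\tau_n),\qquad x_i(0)=0\quad(i<n).
\]
It corresponds to $w=(1/\tau_n-L)x_n$. Either $\tau_n=1/L$ and $w=0$, or $\tau_n=\rho_n/W$ and $0\le w\le W$. For large $T$ we have $|x(0)|\le R$. All components are nonnegative and nondecreasing. Since $\dot x_i\le Lx_{i+1}$ and $L\tau_n\le1$, induction gives $x_i\le x_n$.

\noindent\textbf{Claim 2:} Put $E_k(t):=\exp((t-T)/(2\tau_k))$ and $\beta_i:=(2n+1)^{-i}$. Then
\[
x_i(t)\le\beta_i\max_{k\ge i}r_{i,k}E_k(t),\qquad0\le t\le T.
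\]

This is clear for $i=n$. Assume it for $i+1$, and put $t_0:=T-\Pi/2$. For $t\le t_0$, the choice of $\Pi$ gives
\[
x_i(t)\le x_n(t)=\beta\rho_nE_n(t)^2\le\beta r_{i,n}E_n(t).
\]
For $t\ge t_0$ we integrate \eqref{extremal} from $t_0$. Since $2\beta_{i+1}E_k\le1$, convexity gives
\[
g_i(x_{i+1})\le\beta_{i+1}\sum_{k>i}\omega_i(r_{i+1,k})E_k=\beta_{i+1}\sum_{k>i}\frac{r_{i,k}}{\tau_k}E_k.
\]
So the first term contributes at most $2\beta_{i+1}\sum_{k>i}r_{i,k}E_k(t)$. The second term contributes nothing for $t\le T-\tau_i$. For later $t$, by \eqref{rik} and \eqref{order}, it contributes at most
\[
L\tau_i\beta_{i+1}\rho_{i+1}=\beta_{i+1}\rho_i\le2\beta_{i+1}r_{i,i}E_i(t).
\]
Adding the bound on $x_i(t_0)$ proves Claim 2. In particular, $0\le x_1\le\eps$ on $[0,T]$ by \eqref{rik}.

For the lower bounds put $h_k:=2^{k-n-1}$. We have $x_n\ge\beta\rho_n/2$ on $[T-h_n\tau_n,T]$. Suppose that $x_{k+1}\ge b\rho_{k+1}$ on $[T-h_{k+1}\tau_{k+1},T]$. This interval contains $[T-2h_k\tau_k,T]$, on which $\chi_k=1$. By \eqref{order},
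\[
x_k\ge Lb\rho_{k+1}h_k\tau_k=bh_k\rho_k\qquad\text{on }[T-h_k\tau_k,T].
\]
Consequently $x_k(T)\ge c\rho_k$ for all $k$, with $c>0$ depending only on $n$.

The system \eqref{extremal} is odd, so $-x$ is a solution with the disturbance $-w$. With the noises $-x_1$ and $x_1$, respectively, both solutions produce $y=0$ on $[0,T]$. These data extend to admissible data on $[0,\infty)$. A causal estimator gives the same value $\hat x_k(T)$ in both cases, so one of its two errors is at least $x_k(T)$. This proves (iii). $\Box$

\medskip
\textit{Remark 3.1:} Suppose that the $f_i$ are continuous, locally Lipschitz in $x$ and, for $i<n$, strictly increasing in $x_{i+1}$, as in \cite{BT14}. Suppose that the trajectory stays in a known box $[-b,b]^n$, and that either $t$ ranges over a compact interval or $f$ is time-invariant. Let $\pi$ be the componentwise projection onto the box. Replace $f_n$ by $f_n(t,\pi x)$, and $f_i$ by $f_i(t,\pi x)+x_{i+1}-(\pi x)_{i+1}$ for $i<n$. The trajectory is unchanged, and H1 holds for every large $L$. Let $\mu_i(r)$ be the infimum of the increments of the new $i$-th coupling over intervals of length $r$. It is nondecreasing, positive by compactness, and at least $r-2b$. Hence H2 holds with
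\[
\omega_i(r):=\tfrac12\int_0^r\min\{1,\mu_i(s)/(4b)\}\,ds.
\]

The switching scheme of Boskos and Tsinias \cite{BT13,BT14} now removes the bound on the state, at the price of a noise tolerance that depends on time.

\textit{Corollary 3.1:} Let the $f_i$ be continuous, locally Lipschitz in $x$ and, for $i<n$, strictly increasing in $x_{i+1}$. Let $w=0$ and let \eqref{sys} be forward complete. Then there are a positive function $\eps(\cdot)$ and a switching sequence of hybrid observers whose error tends to zero for every initial state and every continuous noise with $|\nu(t)|\le\eps(t)$. $\triangleleft$

\textit{Proof:} For $m=1,2,\dots$, let $b_m$ bound on $[0,m+2]$ all solutions with $|x(0)|\le m$. On $[m,m+2]$ apply Remark 3.1 with $b=b_m$, and run stage $n$ with parameters $L_m$, $\eps_m$, $W=0$ and $R=b_m$. It is well defined by Lemma 2.1, and its cycles have length $\theta/L_m$. If $m\ge|x(0)|$ and $|\nu|\le\eps_m$, then Corollary 2.1 and \eqref{radius} give, on $[m+1,m+2]$,
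\[
|x-z|\le2J\max\{0.9^{\lfloor L_m/\theta\rfloor}b_m,\ 1.01\Lambda_0\rho_n\}.
\]
Choose first $L_m$ large and then $\eps_m$ small, so that this is at most $1/m$. Use this $z$ as the estimate on $[m+1,m+2)$, and choose $\eps(\cdot)\le\eps_m$ on $[m,m+2]$. $\Box$

\textit{Example:} Suppose that near zero $\omega_i(r)$ is a positive multiple of $r^{m_i}$, with $m_i\ge1$. After the modification of Remark 3.1, this covers the time-invariant systems of \cite{BT13} whose trajectories stay in a known box. Put
\[
M_k:=m_1\cdots m_{k-1},\qquad\Sigma_k:=M_1+\dots+M_{k-1},
\]
with $M_1=1$ and $\Sigma_1=0$. For small arguments, $\Phi_k(\tau,r)$ is a multiple of $\tau^{\Sigma_k}r^{M_k}$. By \eqref{rho} and \eqref{order}, with $L$ and $W$ fixed, the minimax error in $x_k$ is of order $\eps^{\alpha_k}$ as $\eps\to0$, where
\[
\alpha_n=\begin{cases}1/M_n,&W=0,\\ 1/\Sigma_{n+1},&W>0,\end{cases}\qquad\quad
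\alpha_k=\frac{1+\Sigma_k\alpha_{k+1}}{\Sigma_{k+1}}\quad(k<n).
\]
If all $m_i=1$ and $W>0$, these are Kolmogorov's exponents $(n-k+1)/n$. For $n=3$ and $m_1=m_2=3$ they are the exponents quoted in Section 1. For the last component no time variation is needed in the lower bound: Claim 2 and the bound on $x_n(T)$ remain valid with $\chi_i\equiv0$.

\end{document}
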